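# Distribution-free Learning Enabled Optimization with Ergodic Gaussian Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Robust LEON-kNN solves a stochastic program with covariates by stepping along subgradients taken at the nearest neighbors of an observed predictor. Its convergence theory assumes independent data and an objective that is Hölder continuous in the predictor, while its experiments use a Gaussian time series. We ask whether both assumptions can be dropped for Gaussian predictors. We prove an anti-concentration inequality for the nearest neighbors in an identically distributed Gaussian sample, uniform over all sample sizes and all correlations. It follows that the optimality gap, averaged over the predictor, vanishes for every stationary ergodic Gaussian process and every conditional law of the response. Stone's consistency theorem for bounded responses extends to the same processes. Convergence at almost every individual predictor value depends on the dimension. It always holds for a scalar predictor. In every higher dimension it fails for a generic ergodic Gaussian process, and the obstruction is a Nikodym set.

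**Keywords:** stochastic quasi-gradient method, k-NN estimation, universal consistency, stationary Gaussian process, Nikodym set

## 1 Introduction

Bertsimas and Kallus [1] model a decision with predictor $Z\in\mathbb R^d$ and response $W$ as

$$\min_{x\in X}\ f(x,z)=\mathbb E[F(x,W)\mid Z=z].\tag{1}$$

Diao and Sen [7] solve (1) by a first-order method, Robust LEON-kNN. Each update reads a new batch, finds the set $S(z)$ of indices of the $k$ predictors nearest to $z$, and uses the quasi-gradient

$$\hat G(x,z)=\frac1k\sum_{t\in S(z)}G(x,W_t),\tag{2}$$

where $G$ is a subgradient of $F$. They prove that the expected optimality gap vanishes if the data are independent and $f(x,\cdot)$ is Hölder continuous. Recent rates for (1) also rest on smoothness in the predictor [2, 11]. The instance used to test the method, however, does not have independent data.

**Example 1.** In the shipment problem of [1, 7], $Z_t$ is a three-dimensional Gaussian ARMA(2,2) series, and the demand $W_t$ is a function of $Z_t$ and white noise. In [7] the batches are consecutive stretches of one trajectory.

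Either assumption alone is easy to remove. For independent data, the results of Stone [18] and Devroye [6] control the bias of (2) without continuity. For a continuous objective, it is enough that the neighbors approach $z$, as in Kulkarni and Posner [12]. Our question is whether both can be removed together. *Does Robust LEON-kNN converge for every ergodic Gaussian predictor series, whatever the conditional law of the response?*

Earlier results on local averaging without continuity restrict the dependence. Walk [19] uses mixing conditions, and Holst and Irle [10] treat a class of models that includes hidden Markov models. Dasgupta and So [5] prove online consistency of the nearest neighbor rule when the laws given the past are uniformly absolutely continuous. Estimators of other types can handle ergodic predictors [9, 17], but nearest neighbors can fail on dependent data from which learning is possible [9]. If the responses may also be arbitrarily dependent, no consistent procedure exists [16].

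A stationary Gaussian process is ergodic exactly when its spectral measure has no atoms [4]. Such a process may be completely determined by its past, and its correlations need not decay. None of the nearest neighbor results above covers this class. We prove the following.

a) If $Z_1,\dots,Z_N$ are jointly Gaussian and each is standard normal, then the nearest neighbor of an independent standard normal point falls in a set of volume $v$ with probability at most $2d\,v^{1/(d+1)}$, whatever the correlations (Theorem 1). This replaces Stone's lemma, whose proof uses exchangeability.

b) The optimality gap averaged over $z$ vanishes for every ergodic Gaussian process, in every dimension (Theorem 2).

c) The gap vanishes at almost every $z$, for all such processes and all problems, **if and only if $d=1$** (Theorems 3 and 4). For $d\ge2$, decay of the correlations is sufficient, which covers the stationary version of Example 1.

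d) Normal marginals without joint normality do not suffice even for b) (Proposition 1).

To our knowledge, a), b) and the dichotomy in c) are new. The proof of a) adapts a conditioning argument used for the maximum of a Gaussian vector by Ylvisaker [20] and by Chernozhukov, Chetverikov and Kato [3].

Section 2 gives the setting and the inequality. Section 3 states the algorithm and proves convergence on average. Sections 4 and 5 treat individual predictor values, and Section 6 gives the non-Gaussian instance. Several lemmas are proved in the Appendix.

## 2 Mathematical Setting for Gaussian Predictors

We write $B(z,r)$ for a closed Euclidean ball, $B_R=B(0,R)$, and $|A|$ for Lebesgue measure. The standard normal law on $\mathbb R^d$ is $\nu$, with density $\varphi$. Ties in distance go to the earlier index. We make the following assumptions.

**(B0)** (Convex problem) $X$ is a compact convex subset of a Euclidean space, with diameter $D$. The cost $F$ is Borel and convex in $x$, and has a Borel subgradient $G$ with $\|G\|\le M$.

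**(B1)** (Conditionally independent responses) Given all predictors, the $W_t$ are independent, and $W_t$ has law $\kappa(Z_t,\cdot)$ for a fixed Borel kernel $\kappa$.

**(B2)** (Ergodic Gaussian predictors) $(Z_t)_{t\in\mathbb Z}$ is a centered, stationary, ergodic Gaussian process in $\mathbb R^d$. Its covariance is $\Gamma(t)=\mathbb E[Z_tZ_0^\top]$, and $\Sigma=\Gamma(0)$ is nonsingular. The law of $Z_0$ is $\mu$.

**(B3)** (Batches and neighbors) The batch sizes satisfy $N_l\to\infty$. A batch of size $N$ supplies $k=k_N$ neighbors, where $1\le k_N\le N$ and $k_N/N\to0$.

Assumption **B0** is the optimization setting of [7], and **B3** includes its choice of a constant $k$. Assumption **B1** describes Example 1 and imposes no regularity on $\kappa$.

Subtracting $F(x_0,w)$ for a fixed $x_0\in X$ changes neither the algorithm nor the gap, so we assume $|F|\le MD$. Then $g(z)=f(\cdot,z)$ is a bounded Borel map into the separable Banach space $C(X)$.

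For the sample $Z_1,\dots,Z_N$, define the law of a randomly chosen neighbor of $z$, and the bias, by

$$T_N(z,A)=\frac1k\,\mathbb E\sum_{t\in S(z)}\mathbb I(Z_t\in A),\qquad b_N(z)=\int\|g(y)-g(z)\|\,T_N(z,dy).$$

The next two results hold for all $1\le k\le N$. They need no stationarity, and the joint law may be degenerate.

**Lemma 1** (Monotonicity along rays). *Let $Z_1,\dots,Z_N$ be jointly Gaussian, each with law $\nu$. Then $T_N(z,dy)=\omega(z,y)\varphi(y)\,dy$, where $r\mapsto\omega(z,z+ru)$ is nonincreasing on $[0,\infty)$ for every unit vector $u$.*

*Proof.* Fix $i$ and write $Z_j=R_jZ_i+\eta_j$ with $R_j=\mathbb E[Z_jZ_i^\top]$. The family $(\eta_j)$ is independent of $Z_i$. By Cauchy–Schwarz, $R_j$ has operator norm at most one. Hold the $\eta_j$ fixed and set $Z_i=z+ru$. Then

$$\|Z_j-z\|-\|Z_i-z\|=\|R_jz+\eta_j-z+rR_ju\|-r,$$

which is nonincreasing in $r$ because $\|R_ju\|\le1$. So once $j$ is ranked ahead of $i$, it stays ahead as $r$ grows. Hence $\mathbb P(i\in S(z)\mid Z_i=z+ru)$ is nonincreasing in $r$. Take $\omega(z,y)=k^{-1}\sum_i\mathbb P(i\in S(z)\mid Z_i=y)$. ∎

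**Theorem 1** (Anti-concentration of nearest neighbors). *Let $Z_1,\dots,Z_N$ be jointly Gaussian, each with law $N(0,\Sigma)$, where $\Sigma$ is nonsingular.*

*(1) If $\Sigma=I$, then for every Borel set $A$,*

$$\int T_N(z,A)\,\nu(dz)\le 2d\,|A|^{1/(d+1)}.$$

*(2) In general, for every $R$ there is $C=C(\Sigma,R)$ such that $\int_{B_R}T_N(z,A)\,dz\le C|A|^{1/(d+1)}$ for all Borel $A\subset B_R$.*

*Proof.* (1) For $0<\tau<1$, let $T^\tau(z,\cdot)$ be the image of $T_N(z,\cdot)$ under $y\mapsto y'=\tau z+(1-\tau)y$. We show that this contraction changes the law only slightly, and that the contracted law has bounded density after integration over $z$.

Lemma 1 gives $\omega(z,y)\le\omega(z,y')$. Convexity gives $\|y'\|^2\le\tau\|z\|^2+\|y\|^2$, so $\varphi(y)\le e^{\tau\|z\|^2/2}\varphi(y')$. A change of variables yields

$$(1-\tau)^de^{-\tau\|z\|^2/2}\,T^\tau(z,\cdot)\le T_N(z,\cdot).$$

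Both $T^\tau(z,\cdot)$ and $T_N(z,\cdot)$ are probability measures. Applying the inequality to the complement of $A$ gives

$$T_N(z,A)\le T^\tau(z,A)+\tau\big(d+\|z\|^2/2\big).\tag{3}$$

By the triangle inequality, moving the query point straight toward $Z_i$ cannot worsen the rank of $i$. Thus $i\in S(z)$ implies $i\in S(\tau z+(1-\tau)Z_i)$. Substituting $y'=\tau z+(1-\tau)Z_i$ in the $i$th term, we obtain

$$\int T^\tau(z,A)\,dz\le\frac{\tau^{-d}}k\,\mathbb E\sum_{i=1}^N\int_A\mathbb I(i\in S(y'))\,dy'=\tau^{-d}|A|.\tag{4}$$

Since $\varphi\le1/2$, (3) and (4) give

$$\int T_N(z,A)\,\nu(dz)\le\tfrac32d\tau+\tfrac12\tau^{-d}|A|.$$

If $0<|A|<1$, take $\tau=|A|^{1/(d+1)}$. The other cases are immediate.

(2) Rescale so that $\Sigma\preceq I$. Let $S'$ and $T'$ refer to neighbors in the norm $\|v\|_*=\|\Sigma^{-1/2}v\|$. Fix $i$ and put $z'=Z_i+\Sigma(z-Z_i)$. With $v=Z_j-Z_i$,

$$\|Z_j-z'\|_*^2-\|Z_i-z'\|_*^2=v^\top\Sigma^{-1}v-2v^\top(z-Z_i)\ge\|Z_j-z\|^2-\|Z_i-z\|^2.$$

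Hence $i\in S(z)$ implies $i\in S'(z')$. If $z,Z_i\in B_R$, then $z'\in B_{2R}$. Changing variables term by term gives

$$\int_{B_R}T_N(z,A)\,dz\le\frac1{\det\Sigma}\int_{B_{2R}}T'(z',A)\,dz'.$$

The density of $N(0,\Sigma)$ is bounded below on $B_{2R}$. The claim follows from (1) applied to the vectors $\Sigma^{-1/2}Z_i$. ∎

## 3 Algorithmic Setting for Gaussian Predictors

We run the method of [7] on a single trajectory, as in Example 1.

**Robust LEON-kNN**

1. (Initialization) Choose $x_0\in X$, $c>0$ and an integer $m\ge1$. Cut the trajectory into consecutive batches of sizes $N_1,N_2,\dots$. Cut the update indices into consecutive windows $J_1,J_2,\dots$, where $J_q$ has $mq$ elements.
2. (Update) For $l\in J_q$, compute (2) from batch $l$ and set $x_l=\Pi_X(x_{l-1}-\gamma_q\hat G(x_{l-1},z))$. Here $\Pi_X$ is the projection onto $X$ and $\gamma_q=c/\sqrt{mq}$.
3. (Averaging) Output $\tilde x_q(z)=(mq)^{-1}\sum_{l\in J_q}x_l$.

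The expected optimality gap is

$$\Delta_q(z)=\mathbb E f(\tilde x_q(z),z)-\min_{x\in X}f(x,z).$$

The next lemma is the robust stochastic approximation bound of [14], used as in [7]. Since the iterate is now correlated with the next batch, we bound the bias conditionally on the whole predictor path. We also allow a second point $z'$, which the counterexamples will need.

**Lemma 2** (Reduction to the bias). *Suppose that **B0** and **B1** hold and $(Z_t)$ is stationary. With $C_0=D^2/(2c)+cM^2/2+MD$, for all $z,z'$,*

$$\mathbb Ef(\tilde x_q(z),z')-\min_xf(x,z')\le\frac{C_0}{\sqrt{mq}}+\frac2{mq}\sum_{l\in J_q}\int\|g(y)-g(z')\|\,T_{N_l}(z,dy).$$

*Proof.* See the Appendix. ∎

**Lemma 3.** *Under **B2** and **B3**, $\int b_N\,d\mu\to0$ for every bounded Borel map $g$ from $\mathbb R^d$ into a separable Banach space.*

*Proof.* By the ergodic theorem, the path visits each ball with positive frequency. Since $k_N/N\to0$,

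$$T_N(z,B(z,r)^c)\to0\quad\text{for all }z\text{ and all }r>0.\tag{5}$$

Fix $R>1$ and $\eta>0$. By Lusin's theorem, there is a compact $K\subset B_R$ with $|B_R\setminus K|\le\eta$ such that $g|_K$ is continuous. Choose $r<1$ so that $\|g(y)-g(z)\|\le\eta$ whenever $y,z\in K$ are within distance $r$. For $z\in K\cap B_{R-1}$,

$$b_N(z)\le\eta+2\|g\|_\infty\big[T_N(z,B(z,r)^c)+T_N(z,B_R\setminus K)\big].$$

The density of $\mu$ is bounded. By (5) and Theorem 1(2), there is $C'=C'(\Sigma,R)$ with

$$\limsup_N\int b_N\,d\mu\le\eta+2\|g\|_\infty\big[\mu(B_{R-1}^c)+C'\eta+C'\eta^{1/(d+1)}\big].$$

Let $\eta\to0$ and then $R\to\infty$. ∎

**Theorem 2** (Convergence on average). *Under **B0**–**B3**, in every dimension,*

$$\int\Delta_q(z)\,\mu(dz)\to0\quad\text{as }q\to\infty.$$

*Proof.* Integrate Lemma 2 with $z'=z$ and apply Lemma 3. ∎

**Corollary 1** (Stone's theorem for ergodic Gaussian designs). *Suppose that **B1** and **B2** hold, the responses are real and bounded, $k_N\to\infty$ and $k_N/N\to0$. Let $g(z)=\mathbb E[W_0\mid Z_0=z]$ and $\hat g_N(z)=k_N^{-1}\sum_{t\in S(z)}W_t$. Then $\mathbb E\int|\hat g_N-g|\,d\mu\to0$.*

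*Proof.* Conditioning on the predictors gives $\mathbb E|\hat g_N(z)-g(z)|\le\|W_0\|_\infty k_N^{-1/2}+b_N(z)$. Apply Lemma 3. ∎

Lemma 3 uses stationarity and ergodicity only through (5). Corollary 1 therefore holds for every jointly Gaussian sequence with a common nondegenerate marginal that satisfies (5).

## 4 Robust LEON with Scalar or Mixing Predictors

The guarantee in [7] concerns the observed value $z$ itself. Call $z$ a Lebesgue point of $g$ if

$$r^{-d}\int_{B(z,r)}\|g(y)-g(z)\|\,dy\to0\quad\text{as }r\to0.$$

Almost every $z$ is such a point. This follows by applying Lebesgue's differentiation theorem to $\|g(\cdot)-h\|$ for $h$ in a countable dense subset of $C(X)$.

**Lemma 4.** *Suppose that **B2** and **B3** hold, and that either $d=1$ or $\Gamma(t)\to0$ as $t\to\infty$. Then $b_N(z)\to0$ at every Lebesgue point of $g$.*

*Proof.* See the Appendix. ∎

The scalar case rests on Lemma 1. The case of decaying correlations is a routine second moment argument.

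**Theorem 3** (Convergence at almost every predictor). *Suppose that **B0**–**B3** hold, and that either $d=1$ or $\Gamma(t)\to0$. Then $\Delta_q(z)\to0$ for $\mu$-almost every $z$.*

*Proof.* Combine Lemma 2, with $z'=z$, and Lemma 4. ∎

## 5 Robust LEON with Vector Predictors

Lemma 1 represents $T_N(z,\cdot)$ as a mixture of averages over sets that are star-shaped about $z$. On the line these sets are intervals. In the plane they can be thin needles, and we show that a Gaussian process can turn the needle through prescribed directions as $N$ grows.

We use the following classical result, which originates with Nikodym [15].

**Lemma 5** ([8]; see also [13, Chapter 11]). *There is a Lebesgue null set $\mathcal N\subset\mathbb R^2$ such that almost every $v\in\mathbb R^2$ lies on a line $\Lambda$ with $\Lambda\setminus\{v\}\subset\mathcal N$.*

We need a version with finitely many, nearly vertical directions. Let $\nu_2$ be the planar standard normal law.

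**Lemma 6.** *Given $\varepsilon>0$ and $0<r_0<r_1$, there are $s_1>\dots>s_L>0$ with the following property. For each $\theta\in(0,1]$ there are open sets $A_0,O_1,\dots,O_L\subset\mathbb R^2$ such that $\nu_2(A_0)\le\varepsilon$, $\nu_2(\bigcup_iO_i)\ge1-\varepsilon$, and*

$$v+u(-\theta s_i,1)\in A_0\quad\text{whenever }v\in O_i\text{ and }r_0\le|u|\le r_1.$$

*Proof.* See the Appendix. ∎

The next lemma produces these directions. A row of overlapping thin polygons has a sawtooth boundary, and the last segment added to the polygon sets the slope of the teeth.

**Lemma 7.** *Let $E\subset\mathbb R^2$ be finite, $\beta\in\mathbb R$, $s_1>\dots>s_i>0$ and $\ell_1,\dots,\ell_i>0$. Put $\ell=\sum_h\ell_h$ and form the Minkowski sum*

$$C(\theta)=E+(0,\beta\theta)+\sum_{h\le i}[-\ell_h,\ell_h]\,(1,\theta s_h).$$

*Let $v\in\mathbb R^2$. Suppose that among the second coordinates of $E$ there is a unique value $y$ nearest to $v_2$, and that $y\ne v_2$. Suppose also that the row $E_y=\{e:(e,y)\in E\}$ contains neither of $v_1\pm\ell$ and meets both intervals*

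$$(v_1-\ell,\ v_1-\ell+2\ell_i)\quad\text{and}\quad(v_1+\ell-2\ell_i,\ v_1+\ell).$$

*Then for all small $\theta>0$, the point of $C(\theta)$ nearest to $v$ is unique and equals $v+u(-\theta s_i,1)$, where $u\to y-v_2$ as $\theta\to0$.*

*Proof.* See the Appendix. ∎

We combine infinitely many such constructions by the category method familiar from ergodic theory. Let $\mathcal G$ be the set of covariance sequences of all centered stationary processes in $\mathbb R^d$, with the topology of pointwise convergence. It is closed in a countable product of Euclidean spaces, so Baire's theorem applies. We identify $\Gamma\in\mathcal G$ with its Gaussian process.

Fix $m$ and a schedule satisfying **B3**. Let $\mathcal E_N(z,A)$ be the event that $A$ contains every $Z_t$, $1\le t\le N$, whose distance to $z$ is at most the $k_N$th smallest distance. Its probability is at most $T_N(z,A)$. Put

$$p_q(z,A)=\frac1{mq}\sum_{l\in J_q}\mathbb P(\mathcal E_{N_l}(z,A)).$$

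Let $\mathcal O_j$ be the set of $\Gamma\in\mathcal G$ for which some open set $A$ satisfies

$$\nu(A)<2^{-j},\qquad\int\sup_{q\ge j}p_q(z,A)\,\nu(dz)>1-2^{-j}.\tag{6}$$

**Lemma 8.** *If $d\ge2$, each $\mathcal O_j$ is open and dense in $\mathcal G$.*

*Proof.* See the Appendix. ∎

**Theorem 4** (Generic divergence). *Let $d\ge2$, and fix $m$ and a schedule satisfying **B3**. There is a dense $G_\delta$ subset of $\mathcal G$ whose processes satisfy **B2** and have the following property. For some Borel $w:\mathbb R^d\to\{-1,1\}$, the noiseless problem*

$$X=[0,1],\qquad F(x,W)=xW,\qquad W_t=w(Z_t)\tag{7}$$

*has $\limsup_q\Delta_q(z)=1$ for $\mu$-almost every $z$.*

The value 1 is the gap of the worst feasible decision. By Theorem 2, the averaged gap of the same problem tends to zero.

*Proof.* We first check that **B2** is generic. Nonsingularity of $\Gamma(0)$ is an open and dense condition. Consider the set of $\Gamma$ such that for every $j$ some $t_j$ satisfies $\max_{|s|\le j}\|\Gamma(t_j+s)\|<1/j$. It is a $G_\delta$. It is dense because it contains $\lambda^{|t|}\Gamma(t)$ for all $\Gamma\in\mathcal G$ and $0<\lambda<1$.

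For a process in this set, the covariance between a bounded continuous function of finitely many coordinates and its shift by $t_j$ tends to zero. By $L^2$ approximation, the same holds for the indicator of an invariant event. That event therefore has probability 0 or 1, so the process is ergodic.

Intersect these two sets with $\bigcap_j\mathcal O_j$. By Lemma 8 the result is a dense $G_\delta$. Fix $\Gamma$ in it.

Choose $A_j$ as in (6). By monotone convergence, (6) still holds with $q$ restricted to a finite set $Q_j\subset[j,\infty)$. The deficits $2^{-j}$ are summable, so

$$\max_{q\in Q_j}p_q(z,A_j)\to1\quad\text{for almost every }z.\tag{8}$$

Let $n_j$ be the largest batch size in the windows indexed by $Q_j$. Since $\mu\ll\nu$, we have $\mu(A_j)\to0$. Pass to a subsequence, and relabel, so that $n_j\sum_{h>j}\mu(A_h)\le2^{-j}$. The sets $A_j'=A_j\setminus\bigcup_{h>j}A_h$ are disjoint. Since $T_N(z,\cdot)\le N\mu$,

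$$T_N(z,A_j')\ge T_N(z,A_j)-2^{-j}\quad\text{for }N\le n_j.\tag{9}$$

Define $w=(-1)^j$ on $A_j'$ and $w=1$ elsewhere. By (8) and (9), $w$ takes both values.

Let $z$ satisfy (8), and choose $z'$ with $w(z')=-w(z)$. Along those $j$ with $(-1)^j=w(z')$, (8) and (9) provide indices $q\to\infty$ at which the right side of Lemma 2 tends to zero. Because $f(\cdot,z')=-f(\cdot,z)$, the left side of Lemma 2 equals $1-\Delta_q(z)$. ∎

## 6 A Non-Gaussian Instance

Theorems 2 and 3 depend on joint normality. In the following example, common predictor values cluster for long periods while rare values spread out. Hanneke [9] gives a related example of failure of the nearest neighbor rule.

**Proposition 1.** *Fix $\varepsilon>0$, $m$ and a schedule satisfying **B3**. There is a scalar stationary process with $N(0,1)$ marginals, mixing in the sense of ergodic theory, and a problem of the form (7), such that $\limsup_q\int\Delta_q\,d\mu\ge1-\varepsilon$.*

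*Proof.* Split the binary digits of a number in $(0,1)$ into consecutive words $C_1,R_1,C_2,R_2,\dots$, where $C_j$ and $R_j$ have length $j$. Let $V_t$ be independent uniform variables. For each $j$, let $H^j_t$ be a stationary chain on words of length $j$. At each step it is redrawn uniformly with probability $\lambda_j>0$, and otherwise stays fixed. All these processes are independent.

Obtain $U_t$ from $V_t$ by overwriting $C_j$ with $H_t^j$ for every $j$ such that $R_j$ is not the zero word. Then $U_t$ is uniform. Let $Z_t$ be its standard normal quantile. This process is a factor of a product of mixing processes, so it is mixing. Let $A_j\subset\mathbb R$ correspond to $R_j=0$, so that $\mu(A_j)=2^{-j}$.

Suppose $\lambda_1,\dots,\lambda_{j-1}$ have been chosen. The digits up to the end of $C_j$ divide the line into finitely many cells. Each cell is visited with positive frequency at times when $R_j=0$, and these visits do not depend on $H^h$ for $h\ge j$. Choose $q_j\ge j$, and then $\lambda_j$, so that for every batch size $N$ in window $q_j$ each of the following has probability at least $1-2^{-j}$:

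- every cell receives at least $k_N$ such visits during times $1,\dots,N$;
- $H^j$ is constant during times $1,\dots,N$.

On these events the neighbors of $z$ lie in its own cell or an adjacent one. With probability at least $1-3\cdot2^{-j}$, none of these cells has $C_j=H_1^j$, and then all their sample points belong to $A_j$. Hence $T_N(z,A_j)\ge1-5\cdot2^{-j}$.

Let $w=-1$ on $A=\bigcup_{j>j_0}A_j$ and $w=1$ elsewhere, where $2^{-j_0}\le\varepsilon$. Lemma 2 with $z'\in A$ gives $\Delta_{q_j}(z)\to1$ for all $z\notin A$. ∎

## 7 Conclusions

For Gaussian predictors and conditionally independent responses, ergodicity alone makes Robust LEON-kNN optimal on average, with no continuity in the predictor. The reason is that the regression of one standardized Gaussian vector on another is a contraction. The same fact gives convergence at almost every scalar predictor value. For vector predictors, the pointwise guarantee holds when correlations decay and fails generically among ergodic processes.

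Some questions remain. We do not know the best exponent in Theorem 1, or whether a bound linear in $|A|$ holds as it does for independent samples. Our convergence statements concern expected gaps, and almost sure convergence is not addressed. Responses that remain serially dependent given the predictors are also outside our analysis.

## Appendix

### Proof of Lemma 2

Let $x^*$ minimize $f(\cdot,z')$, and let $S_l$ be the neighbor set of $z$ in batch $l$, of size $k$. For $l\in J_q$, convexity and nonexpansiveness of the projection give

$$\|x_l-x^*\|^2\le\|x_{l-1}-x^*\|^2+\gamma_q^2M^2-\frac{2\gamma_q}k\sum_{t\in S_l}\big[F(x_{l-1},W_t)-F(x^*,W_t)\big].$$

Condition on all predictors and on the responses in earlier batches. This fixes $x_{l-1}$ and $S_l$. By **B1**, the bracket has conditional mean

$$f(x_{l-1},Z_t)-f(x^*,Z_t)\ge f(x_{l-1},z')-f(x^*,z')-2\|g(Z_t)-g(z')\|.$$

By stationarity, the predictors in batch $l$ have the law of $(Z_1,\dots,Z_{N_l})$. Take expectations, sum over $J_q$, and divide by $2\gamma_qmq$. Jensen's inequality then gives the claimed bound for the average of the $x_{l-1}$, with $D^2/(2c)+cM^2/2$ in place of $C_0$. That average is within $D/(mq)$ of $\tilde x_q$, and $f(\cdot,z')$ is $M$-Lipschitz. ∎

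### Proof of Lemma 4

The density of $\mu$ is positive and continuous, so the Lebesgue point property also holds for $\mu$-averages.

*The case $d=1$.* Rescale so that $\mu=\nu$. Given $\eta>0$, choose $r$ such that $\int_I\|g(y)-g(z)\|\,\mu(dy)\le\eta\mu(I)$ for every interval $I$ with $z\in I\subset B(z,r)$. By Lemma 1, each set $I_\lambda=\{y\in B(z,r):\omega(z,y)>\lambda\}$ is empty or is such an interval. Therefore

$$\int_{B(z,r)}\|g(y)-g(z)\|\,T_N(z,dy)\le\eta\int_0^\infty\mu(I_\lambda)\,d\lambda\le\eta.$$

The rest of $b_N(z)$ vanishes by (5).

*The case $\Gamma(t)\to0$.* Fix $\eta>0$. There is $h_0$ such that for $|t|\ge h_0$ the density of $(Z_0,Z_t)$ on $B(z,1)^2$ is at most $1+\eta$ times the product of its marginals.

Fix $\lambda\ge2$. For large $N$, choose a ball $B$ about $z$ with $N\mu(B)=\lambda k_N$. Its radius tends to zero. The number of sample points in $B$ has mean $\lambda k_N$ and variance at most $2h_0\lambda k_N+\eta(\lambda k_N)^2$. By Chebyshev's inequality, it is less than $k_N$ with probability at most $8h_0/\lambda+4\eta$. Otherwise all the neighbors lie in $B$. Hence

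$$b_N(z)\le\frac{\lambda}{\mu(B)}\int_B\|g(y)-g(z)\|\,\mu(dy)+2\|g\|_\infty\Big(\frac{8h_0}\lambda+4\eta\Big).$$

Let $N\to\infty$, then $\lambda\to\infty$, then $\eta\to0$. ∎

### Proof of Lemma 6

Call a planar set periodic if it is invariant under translation by $(1,0)$. Measure periodic sets by the probability $\lambda$ under which $v_1$ is uniform on $[0,1)$ and $v_2$ is an independent standard normal. The set $\mathcal N+\mathbb Z(1,0)$ is null, so it lies in a periodic open set $O$ with $\lambda(O)\le\varepsilon/2$.

For rational $\sigma$, let

$$O(\sigma)=\{v:\ v+u(\sigma,1)\in O\text{ for all }r_0\le|u|\le r_1\}.$$

This set is open and periodic. By Fubini's theorem, the line in Lemma 5 is nonhorizontal for almost every $v$. Its part with $r_0\le|u|\le r_1$ is a compact subset of $O$, so it stays in $O$ when the direction is perturbed to a rational $\sigma$. Thus the sets $O(\sigma)$ cover almost every point. Choose $\sigma_1<\dots<\sigma_L$ with $\lambda(\bigcup_iO(\sigma_i))\ge1-\varepsilon/2$.

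Put $s=\sigma_L+1$, $s_i=s-\sigma_i$ and $\Phi(v)=(\theta(v_1-sv_2),v_2)$. Then $\Phi(\sigma_i,1)=(-\theta s_i,1)$. Take $A_0=\Phi(O)$ and $O_i=\Phi(O(\sigma_i))$.

It remains to bound the measures. If $V$ is periodic, each horizontal section of $\Phi(V)$ has period $\theta$ and the same density as the corresponding section of $V$. The scalar normal density $\varphi_1$ is unimodal, so

$$\theta\sum_{n\in\mathbb Z}\varphi_1(x+n\theta)\le1+\theta\varphi_1(0)\le2.$$

It follows that $\nu_2(\Phi(V))\le2\lambda(V)$. Apply this to $O$ and to the complement of $\bigcup_iO(\sigma_i)$. ∎

### Proof of Lemma 7

The sum of segments is centrally symmetric, so after reflecting through $v$ we may assume $y<v_2$. The upper boundary of this sum is the graph of $\theta\psi$ on $[-\ell,\ell]$, where $\psi$ is piecewise linear with successive slopes $s_1,\dots,s_i$. In particular, $\psi$ is increasing and has slope $s_i$ on $[\ell-2\ell_i,\ell]$.

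Let $e$ be the least element of $E_y$ exceeding $v_1-\ell$. By hypothesis there is an open interval $I\ni v_1$, independent of $\theta$, such that for each $x\in I$:

- $e$ is the least element of $E_y$ with $x-e\le\ell$;
- $x-e\in(\ell-2\ell_i,\ell)$.

Since $\psi$ is increasing, the polygon centered at $e$ is the highest polygon of its row over $I$. Its upper boundary there is part of a line $\Lambda_\theta$ of slope $\theta s_i$.

As $\theta\to0$, $C(\theta)$ converges in Hausdorff distance to $C(0)$, whose unique nearest point to $v$ is $(v_1,y)$. For small $\theta$, every nearest point of $C(\theta)$ therefore lies over $I$ and belongs to a polygon of this row. So it lies on or below $\Lambda_\theta$.

The foot of the perpendicular from $v$ to $\Lambda_\theta$ also tends to $(v_1,y)$, and hence belongs to $C(\theta)$ for small $\theta$. It is strictly closer to $v$ than any other point on or below $\Lambda_\theta$. Finally, $(-\theta s_i,1)$ is normal to $\Lambda_\theta$. ∎

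### Proof of Lemma 8

*Openness.* The $k$th smallest distance is continuous in the sample. So for open $A$, the event $\mathcal E_N(z,A)$ is an open subset of $\mathbb R^{dN}$. Convergence in $\mathcal G$ implies weak convergence of the finite-dimensional laws. By the portmanteau theorem and Fatou's lemma, the integral in (6) is lower semicontinuous in $\Gamma$.

*Density.* Take any process in $\mathcal G$, repeat its first $P_0$ values periodically, and shift time by an independent uniform amount. The resulting covariance is periodic and tends to the original one as $P_0\to\infty$. The Gaussian process $U$ with this covariance has period $P_0$. It suffices to approximate such a $U$.

Write $\bar z$ for the first two coordinates of $z$ and $z^\circ$ for the others, which are absent if $d=2$. Let $z\sim\nu$. Let $H_n,\xi_h,\xi_h'$ be standard normal scalars and $\zeta_t$ standard normal vectors in $\mathbb R^{d-2}$. All of these, and $U$, are independent. Fix $a>0$ and $0<\varepsilon<2^{-j}/8$. Our process will be

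$$\bar Z_t=\bar U_t+(aH_{t\bmod P},0)+\sum_{h=1}^LV^h_t\,(1,\theta s_h),\qquad Z_t^\circ=U_t^\circ+a\zeta_t,$$

where

$$V_t^h=\frac aL\Big(\xi_h\cos\frac{2\pi t}{P_h}+\xi_h'\sin\frac{2\pi t}{P_h}\Big).$$

It is stationary and Gaussian. If $\theta s_1\le1$, its covariance differs from that of $U$ by $O(a^2)$, uniformly in the lag and in the other parameters. As $a$ is arbitrary, it remains to choose the parameters so that (6) holds.

Let $\ell_h=(a/L)(\xi_h^2+\xi_h'^2)^{1/2}$ be the amplitude of $V^h$. Let $Y^i_t$ be $\bar Z_t$ with each $V^h_t$, $h>i$, frozen at $V_0^h$. All values of $Y^i$ lie in

$$C_i=\{\bar U_t+(aH_n,0):t\in\mathbb Z,\ 0\le n<P\}+\sum_{h\le i}[-\ell_h,\ell_h](1,\theta s_h)+\sum_{h>i}V_0^h(1,\theta s_h).$$

This set has the form in Lemma 7, and it does not depend on $P_1,\dots,P_L$. Put $d_i=\operatorname{dist}(\bar z,C_i)$.

*Step 1: the geometry.* Almost surely, a unique value $y$ among the second coordinates of $U$ is nearest to $z_2$, and $y\ne z_2$. Make the following choices in order. Each discards an event of probability at most $\varepsilon$.

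1. Choose $0<r_0<r_1$ so that $r_0<|y-z_2|<r_1$. Lemma 6 now fixes $L$ and $s_1,\dots,s_L$.
2. Choose $P$ coprime to $P_0$ so that the hypotheses of Lemma 7 hold for $v=\bar z$ and every $C_i$. This is possible because $(aH_n)_{n\ge0}$ is almost surely dense in $\mathbb R$, and the two excluded coincidences have probability zero.
3. Choose $\theta\le\min(1,1/s_1)$ so that, for every $i$, the unique nearest point of $C_i$ to $\bar z$ is $\bar z+u(-\theta s_i,1)$ with $r_0<|u|<r_1$.
4. Take $A_0,O_1,\dots,O_L$ from Lemma 6 and require $\bar z\in\bigcup_iO_i$. Let $i(z)$ be the least $i$ with $\bar z\in O_i$. The nearest point of $C_{i(z)}$ now lies in $A_0$.
5. Choose $\delta>0$ so that, for $i=i(z)$,
$$\{v:\operatorname{dist}(v,C_i)\le\delta,\ \|v-\bar z\|\le d_i+3\delta\}\subset A_0.\tag{10}$$
This is possible because these compact sets shrink to the nearest point as $\delta\to0$, and $A_0$ is open.
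6. Choose $P_*>P_0P$ so that $2\pi\sum_h\ell_h/P_*\le\delta$.

The event $\Omega$ on which all six conditions hold has probability at least $1-6\varepsilon$. Set $A=A_0\times\mathbb R^{d-2}$, so that $\nu(A)\le\varepsilon$.

*Step 2: the time scales.* We choose primes $P_*<P_1<\dots<P_L$ and windows $q_1,\dots,q_L\ge j$ alternately. Suppose $P_1,\dots,P_i$ have been chosen.

By the Chinese remainder theorem, all combinations of phases of the summands of $Y^i$ occur in each period $P_0PP_1\cdots P_i$. The values of $V^h$ come within $\pi\ell_h/P_h$ of every point of $[-\ell_h,\ell_h]$. On $\Omega$, the values of $Y^i$ therefore come within $\delta$ of every point of $C_i$. In particular, $\|Y_t^i-\bar z\|\le d_i+\delta$ on some residue class modulo this period.

On that class $U_t$ is constant. By the law of large numbers for $\zeta_t$, the times satisfying

$$\|Y_t^i-\bar z\|\le d_i+\delta,\qquad\|Z_t^\circ-z^\circ\|\le\delta\tag{11}$$

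have positive frequency, almost surely on $\Omega$. Since $k_N/N\to0$, we can choose $q_i$ as follows. For each batch size $N$ in window $q_i$, the probability that $\Omega$ holds and fewer than $k_N$ times $1\le t\le N$ satisfy (11) is at most $\varepsilon/L$.

This choice does not involve the later periods. We require $P_{i+1},\dots,P_L$ to be so large that, with probability at least $1-\varepsilon/L$,

$$\|\bar Z_t-Y_t^i\|\le\delta\quad\text{for }1\le t\le\max_{l\in J_{q_i}}N_l.\tag{12}$$

*Step 3: the neighbors.* Let $N$ be a batch size in window $q_i$. Suppose that $\Omega$ holds, $i(z)=i$, (12) holds, and at least $k_N$ times $1\le t\le N$ satisfy (11). Then the $k_N$th smallest distance to $z$ is at most $d_i+3\delta$. Every sample point within that distance has $\operatorname{dist}(\bar Z_t,C_i)\le\delta$, so it lies in $A$ by (10). Thus $\mathcal E_N(z,A)$ occurs. Consequently

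$$\int\sup_{q\ge j}p_q(z,A)\,\nu(dz)\ge\sum_{i=1}^L\Big[\mathbb P(\Omega,\ i(z)=i)-\frac{2\varepsilon}L\Big]\ge1-8\varepsilon>1-2^{-j}.$$

This proves (6). ∎
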